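# The Price of Learned Magnitudes: Worst-Case Estimation Exponents for Identifiable DoRAN Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

DoRAN adds an offset to the normalization of weight-decomposed low-rank adaptation and couples the query and value adapters. Its mixture-of-experts analysis assumes known magnitudes and gives sample complexity $\widetilde O(\epsilon^{-4})$. We determine how far this guarantee extends to the layer used in training, which normalizes each column and learns the magnitudes. We assume a compact parameter set and a known number $L$ of separated experts whose rank-$r$ adapters are identifiable. Least squares then reaches error $\epsilon$ with $O(\epsilon^{-2\nu})$ samples, where $\nu\le(4rL(k+3r)+4)^{rL}$ and $k$ is the corank of the pre-trained value matrix. For fixed $r$ and $L\ge2$, an explicit construction matches this exponent up to a constant factor, so the worst-case exponent is $\Theta(k^{rL})$ as $k\to\infty$. Large exponents also occur without singular weights. For every sufficiently wide pre-trained model with invertible query and value matrices and a nonconstant attention score, some identifiable adapter has an exponent exponential in $r$. These results hold for every value of the offset. For a single expert with frozen magnitudes, we compute the exact rate on the second example as a function of the offset.

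## 1 Introduction

Parameter-efficient fine-tuning adapts a large model by training few parameters. Low-Rank Adaptation (LoRA) [6] adds a rank-$r$ matrix to a frozen weight. DoRA [9] also normalizes the columns of the sum and rescales them by learned magnitudes. Diep et al. [4] introduced DoRAN, which places an offset $\tau$, called noise, in the normalizing denominator and shares parameters between the query and value adapters.

Their theory treats an attention head as a mixture of experts (MoE). They argue that DoRA can need exponentially many samples in $1/\epsilon$. For DoRAN, under assumptions on the activations, they obtain $\widetilde O(\epsilon^{-4})$ samples, and $\widetilde O(\epsilon^{-2})$ for an expert that is fitted exactly once.

Two features limit this comparison. First, the lower bound measures error in the factors of the update $BA$, and data never determine these factors individually. Second, the upper bound uses one norm per matrix and known scalar magnitudes, whereas the trained layer learns a magnitude for every column. We therefore ask:

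> **(Q)** *With learned column magnitudes, how many samples are needed, in the worst case, to recover a shared adapter that the data distribution determines uniquely?*

For separated experts, the answer is a polynomial in $1/\epsilon$ whose degree can be very large. We find the order of the worst degree.

**Contributions.** We work in the MoE model of Section 4, with a compact parameter set, a known number $L$ of separated experts, and identifiable adapters. Exponent $\nu$ means error $n^{-1/(2\nu)}$ from $n$ samples.

- **A lower bound for invertible weights.** Suppose the query and value matrices are invertible, the attention score is nonconstant, $r\ge6$, and the width is at least $\max\{L,2r+10\}$. Then some adapter has a Fibonacci exponent $2^{\Omega(r)}$ (Theorem 1). At rank 32, which [4] uses for LLaMA, its rate is $n^{-1/3194}$.
- **The worst-case exponent.** For fixed $r$ and $L\ge2$, the worst exponent over value matrices of corank at most $k$ is $\Theta(k^{rL})$ as $k\to\infty$ (Theorems 2 and 3). The upper bound does not depend on the width.
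- **The value of the offset.** The offset changes none of these exponents. If the magnitudes are frozen and $L=1$, the rate on the first example becomes $\min\{n^{-1/(2\nu)},\tau^{-1}n^{-1/2}\}$ for $\tau\in[0,1]$ (Theorem 4).

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. For a matrix $W$, let $W_j$ be its $j$-th column, $\|W\|$ its Frobenius norm, and $\operatorname{sym}W=(W+W^\top)/2$. The corank of a $d\times d$ matrix is $d$ minus its rank. The Fibonacci numbers start with $F_1=F_2=1$. Constants in error bounds, hidden by $\lesssim$, $\asymp$ or $O(\cdot)$, may depend on the instance and the parameter set. They do not depend on $n$ or $\tau$.

**DoRA and DoRAN.** Given a frozen $C\in\mathbb R^{d\times d}$ and an adapter $Z$ of rank at most $r$, the DoRAN layer [4, Section 3] is $\mathcal N(C+Z;m,\tau)$, where
$$\mathcal N(W;m,\tau)=W\operatorname{diag}\Big(\frac{m_j}{\|W_j\|+\tau}\Big)_{j\in[d]},\qquad m\in(0,\infty)^d,\quad\tau\ge0 .$$
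DoRA is the case $\tau=0$.

In the shared structure of [4, Section 4.2], query and value use the same adapter $Z=\sigma_2(W_2B)\sigma_1(W_1A)$. With leaky-ReLU activations and inner dimensions at least $r$, these products are exactly the matrices of rank at most $r$. We therefore take $Z$ itself as the parameter.

## 3 Methodology

### 3.1 Learned magnitudes absorb the offset

For $W$ without zero columns, the substitution $v_j=m_j/(\|W_j\|+\tau)$ is a bijection of $(0,\infty)^d$. It turns the layer into $W\operatorname{diag}(v)$. The same description of DoRA appears in [8].

Consequently, adapters $Z$ and $Z'$ can produce the same weight exactly when
$$Z'=Z+(C+Z)\operatorname{diag}(b)\qquad\text{for some }b\in(-1,\infty)^d.\tag{1}$$
Two things can force $b=0$: the rank constraint, and the second use of $Z$ in the query.

### 3.2 Sensitivity analysis

If $C$ is invertible, then $Z'$ in (1) has the same rank as $C^{-1}Z+\operatorname{diag}(e)$, where $e_j=b_j/(1+b_j)$. We choose $C^{-1}Z$ so that the rank constraint imposes the recursion $y_{i+1}=y_iy_{i-1}$ on certain entries of $e$. This gives the Fibonacci exponent.

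If $C$ has corank $k$, about $k$ columns can move at once. Their query magnitudes can then store successive powers of a single variable. This lets us encode $rL$ equations of the form $a_{h+1}=a_h^K$ with $K\approx k/(rL)$.

For the upper bound, we show that only $r$ variables per expert enter nonlinearly, namely those that fix the column space of $Z'$. We eliminate the other variables and apply an inequality of Kollár [7].

## 4 Theoretical Analysis

**Problem setup.** We observe $n$ independent pairs with $Y_i=f_{\theta_*}(X_i)+\varepsilon_i$. The law $\mu$ of $X_i\in\mathbb R^d$ has bounded support with nonempty interior. The noise $\varepsilon_i\sim N(0,\sigma^2I_d)$, with $\sigma>0$, is independent of $X_i$. Given pre-trained matrices $C_Q,C_K,C_V\in\mathbb R^{d\times d}$, the regression function is
$$f_\theta(x)=\sum_{l=1}^L\operatorname{softmax}\big(\{x^\top Q_iC_Kx+c_i\}_{i=1}^L\big)_l\,V_lx,$$
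$$Q_l=(C_Q+Z_l)\operatorname{diag}(u_l),\qquad V_l=(C_V+Z_l)\operatorname{diag}(v_l).$$
This is the shared MoE of [4] with the layer of Section 2. By Section 3.1, it covers all offsets, fixed or learned.

The parameter $\theta=(c_l,Z_l,u_l,v_l)_{l\in[L]}$ ranges over the set $\Omega$ on which $\operatorname{rank}Z_l\le r$, the vectors $u_l,v_l$ are positive, and $C_Q+Z_l$ and $C_V+Z_l$ have no zero column. Let $\widehat\theta_n$ be a least-squares estimator over a compact set $\Theta\subset\Omega$ containing $\theta_*$.

**Loss.** We measure error only in the adapters, up to a permutation $\pi$ of the experts:
$$\mathcal D(\theta,\theta_*)=\min_\pi\max_l\|Z_{\pi(l)}-Z_l^*\|.$$

We call $\theta_*$ **admissible** if it has the following two properties.

- *Separation.* The matrices $\operatorname{sym}(Q_l^*C_K)$ are distinct, and $V_1^*x,\dots,V_L^*x$ are linearly independent for some $x$.
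- *Identifiability.* Every $\theta\in\Omega$ with $f_\theta=f_{\theta_*}$ has $\mathcal D(\theta,\theta_*)=0$.

The magnitudes need not be identifiable. Separation ensures that the mixture itself is estimated at rate $n^{-1/2}$ (Lemma 2). Any slower rate therefore comes from the adapter layer.

### 4.1 Learned magnitudes cause large exponents

We say that a continuous family $\{\theta(t):|t|\le t_0\}$ of admissible parameters **has exponent $\nu$** if both of the following hold.

**(a)** With the infimum taken over all estimators,
$$\inf_{\bar\theta_n}\sup_{|t|\le t_0}\mathbb E_{\theta(t)}\,\mathcal D(\bar\theta_n,\theta(t))\gtrsim n^{-1/(2\nu)}.$$

**(b)** If $\theta_*=\theta(0)$ and $\Theta$ contains the family, then $\mathcal D(\widehat\theta_n,\theta_*)$ is $O_P(n^{-1/(2\nu)})$ but not $o_P(n^{-1/(2\nu)})$.

Property (a) is a minimax bound. Property (b) concerns a fixed true parameter, as Theorem 2 of [4] does.

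**Theorem 1.** *Let $r\ge6$, $L\ge1$ and $d\ge\max\{L,2r+10\}$. Let $C_Q$ and $C_V$ be invertible, with $\operatorname{sym}(C_QC_K)\neq0$. Then there is a family with exponent $\nu$, where $\nu$ is the largest odd number among $F_1,\dots,F_{\lfloor r/2\rfloor+1}$. Its adapters can be taken arbitrarily small.*

The proof is in Appendix B.2. Singular pre-trained matrices allow much larger exponents, even at rank one.

**Theorem 2.** *Let $L\ge2$, $r\ge1$ and $N=rL$. Let $K\ge3$ be odd and $d\ge8N(K+N)$. There are $C_Q,C_K,C_V\in\mathbb R^{d\times d}$, with $C_V$ of corank $N(K+N-1)$, and a family with exponent $K^N$.*

The proof is in Appendix B.3. Thus no rate with a universal exponent, such as $n^{-1/4}$, holds once column magnitudes are learned.

### 4.2 A matching upper bound

**Theorem 3.** *Let $C_Q,C_K$ be arbitrary, let $C_V$ have corank at most $k$, and put $N=rL$. For every admissible $\theta_*$,*
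$$\mathcal D(\widehat\theta_n,\theta_*)=O_P\big(n^{-1/(2\Lambda)}\big),\qquad\Lambda=\big(4N(k+3r)+4\big)^N .$$

The proof is in Appendix B.4. In particular, an admissible parameter never requires a sample size exponential in $1/\epsilon$, even when $\tau=0$.

For each instance, consider the infimum of those $\nu$ for which $\mathcal D(\widehat\theta_n,\theta_*)=O_P(n^{-1/(2\nu)})$. Let $\nu^\star(k)$ be its supremum over all widths, pre-trained matrices with $\operatorname{corank}C_V\le k$, admissible $\theta_*$ and compact $\Theta$.

**Corollary 1.** *For $L\ge2$, $N=rL$ and $k\ge N(N+2)$,*
$$\big(k/N-N-1\big)^N\le\nu^\star(k)\le\big(4N(k+3r)+4\big)^N .$$
*Hence $\nu^\star(k)=\Theta(k^{rL})$ for fixed $r$ and $L$. Likewise, the worst exponent over all pre-trained matrices of width $d$ is $\Theta(d^{rL})$ as $d\to\infty$.*

*Proof.* The upper bounds follow from Theorem 3. For the lower bounds, apply Theorem 2 with the largest odd $K\le k/N-N+1$, and with the largest odd $K\le d/(8N)-N$, respectively. ∎

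### 4.3 Frozen magnitudes with added noise

The offset does help when the magnitudes are known. Take $L=1$ and $f_Z(x)=\mathcal N(C_V+Z;m,\tau)x$, with $m$ and $\tau$ known.

**Theorem 4.** *Let $Z(t)$ and $\nu$ be the adapters and exponent constructed for Theorem 1 with $L=1$. For any sequence of offsets $\tau_n\in[0,1]$, put*
$$\rho_n=\min\{n^{-1/(2\nu)},\ \tau_n^{-1}n^{-1/2}\},\qquad 0^{-1}=\infty .$$
*Then $\inf_{\bar Z_n}\sup_{|t|\le t_0}\mathbb E_{Z(t)}\|\bar Z_n-Z(t)\|\gtrsim\rho_n$. Conversely, take a compact set of matrices $Z$ of rank at most $r$ that contains the family and on which $C_V+Z$ has no zero column. At $Z(0)$, least squares over this set has error $O_P(\rho_n)$.*

The proof is in Appendix B.5. On this instance a fixed positive offset restores the rate $n^{-1/2}$. The offset starts to help when it exceeds $n^{-(\nu-1)/(2\nu)}$.

## 5 Conclusion

With learned column magnitudes, shared DoRAN adapters have polynomial sample complexity at every admissible parameter. For fixed $r$ and $L\ge2$, the worst degree grows as the $rL$-th power of the corank of the value matrix. The offset can reduce an exponent that is exponential in $r$ to one when the magnitudes are frozen. This gain disappears when they are learned.

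**Limitations and future work.** For invertible weights and fixed $L$, a gap remains between $2^{\Omega(r)}$ and $2^{O(r\log r)}$. Theorem 3 needs separation and a known $L$, and its constant depends on the instance. The hard adapters are specially constructed, and we make no claim about typical fine-tuning updates. Our results restrict extensions of Theorem 2 of [4] and do not contradict it, since that theorem assumes known magnitudes.

---

# Supplement

Appendix A discusses related work, and Appendix B contains the proofs.

## A Related Works

**Low-rank adaptation.** Prediction bounds of order $rd/n$ for LoRA, up to a logarithm, are given in [1]. Ferry, Monod and Yano [5] study the Bayesian learning coefficient of linearized LoRA. These results concern prediction with unnormalized adapters. Li et al. [8] note that DoRA weights are diagonal rescalings of LoRA weights, which is our starting point.

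**Mixture of experts.** The shared regression model and the question of estimation rates come from [4]. Nguyen et al. [10] earlier studied an offset in the denominator for cosine routers. Like both papers, we pass from a rate for the regression function to a rate for the parameters.

**Effective Łojasiewicz inequalities.** The chain $a_{h+1}=a_h^K$ is a classical extremal system [7, Example 1]. Polynomial equations have been encoded in rank constraints by Shitov [11], and with diagonal unknowns by Tunçel, Vavasis and Xu [12]. Our lower bounds use these ideas. The new step is to realize such systems in identifiable DoRAN instances at the stated cost in rank and corank. The general error bounds of [2, 3] have exponents exponential in the number of variables, hence at least exponential in $d$ if applied directly. The exponent in Theorem 3 is independent of $d$ and polynomial in $k$.

## B Proofs

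### B.1 Reduction to a deterministic problem

The function $f_\theta$ depends only on
$$\psi(\theta)=\Big((c_l-c_L,\ S_l)_{l<L},\ (V_l)_{l\le L}\Big),\qquad S_l=\operatorname{sym}\big((Q_l-Q_L)C_K\big).$$
We write $f_\psi$ for the same formula with arbitrary symmetric $S_l$ and arbitrary $V_l$, and put $\psi_*=\psi(\theta_*)$. We may assume that $\Theta$ is invariant under relabeling of the experts.

**Lemma 1.** *Let $\theta_*$ be separated.*

*(i) If $f_\theta=f_{\theta_*}$ $\mu$-almost everywhere, then $\psi(\theta)=\psi_*$ after relabeling $\theta$.*

*(ii) The matrix $\mathcal I=\mathbb E[\nabla_\psi f^\top\nabla_\psi f]$ at $\psi_*$ is positive definite.*

*Proof.* All functions below are analytic, so identities that hold $\mu$-almost everywhere hold everywhere. Normalize $c_L=0$ and $S_L=0$.

For Lebesgue-almost every $x$, the numbers $s_l^*=x^\top S_l^*x$ are distinct and the vectors $V_l^*x$ are independent. Fix such an $x$ and put $s_l=x^\top S_lx$. For $z>0$,
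$$z^{-1/2}f_\psi(\sqrt z\,x)=\sum_lp_l(z)V_lx,\qquad p_l=e^{c_l+s_lz}/D,\qquad D=\sum_le^{c_l+s_lz}.$$

We use one fact about exponential sums. Suppose $g\not\equiv0$ and all $L$ functions $g(z)e^{s_l^*z}$ lie in the span of $L$ real exponentials. Then $g$ is an exponential sum whose exponent set $\Sigma$ satisfies
$$|\Sigma|+L-1\le|\Sigma+\{s_1^*,\dots,s_L^*\}|\le L.$$
Hence $g(z)=\gamma e^{\alpha z}$.

(i) By independence of the $V_l^*x$, each $p_l^*$ is a linear combination of $p_1,\dots,p_L$. The fact applies to $g=D/D^*$, so $D=\gamma e^{\alpha z}D^*$. After relabeling and renormalizing, $s_l=s_l^*$ and $c_l=c_l^*$. The functions $p_l$ are then independent, so $V_lx=V_l^*x$. One relabeling works on a set of $x$ of positive measure, which gives $\psi(\theta)=\psi_*$.

(ii) Suppose the derivative of $f_\psi$ at $\psi_*$ in a direction $\dot\psi$ vanishes. Then $\sum_l\dot p_lV_l^*x=-\sum_lp_l^*\dot V_lx$, so each $\dot p_l$ lies in the span of the $p_i^*$. With $g=\dot D/D^*$, we have $\dot p_l=p_l^*(\dot c_l+\dot s_lz-g)$. Therefore
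$$e^{s_l^*z}(\dot s_lz-g)\in\operatorname{span}\{e^{s_i^*z}:i\in[L]\}.$$
Taking $l=L$ shows that $g$ is an exponential sum. So is $\dot s_lz$, which forces $\dot s_l=0$.

By the fact, $g$ is constant, because a finite set is not invariant under a nonzero shift. Then $\dot D=gD^*$ gives $\dot c_l=g=\dot c_L=0$. Thus $\dot p_l=0$ and $\dot V_lx=0$. This holds for almost every $x$, so $\dot\psi=0$. ∎

**Lemma 2.** *Let $\theta_*$ be separated. After relabeling, $h_n=\sqrt n\,(\psi(\widehat\theta_n)-\psi_*)$ is $O_P(1)$. If $\psi_*+\zeta/\sqrt n\in\psi(\Theta)$ for all large $n$, then $\liminf_n\mathbb P(\|h_n-\zeta\|\le\eta)>0$ for every $\eta>0$.*

*Proof.* The uniform law of large numbers, compactness and Lemma 1(i) give $\psi(\widehat\theta_n)\to\psi_*$ in probability, after relabeling.

Let $R_n(\psi)$ be the residual sum of squares, and write $\nabla R_n(\psi_*)=-2\sqrt n\,\mathcal I\xi_n$. Then $\xi_n$ converges in law to $N(0,\sigma^2\mathcal I^{-1})$. Near $\psi_*$, the matrix $\nabla^2R_n/(2n)$ converges uniformly to a continuous limit equal to $\mathcal I$ at $\psi_*$. Put $\|h\|_{\mathcal I}^2=h^\top\mathcal Ih$. For $h=o_P(\sqrt n)$, Taylor's theorem gives
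$$R_n(\psi_*+h/\sqrt n)-R_n(\psi_*)=\|h-\xi_n\|_{\mathcal I}^2-\|\xi_n\|_{\mathcal I}^2+o_P(1)\|h\|^2 .$$
Comparing $h_n$ with $0$ yields $h_n=O_P(1)$. Comparing it with $\zeta$ yields $\|h_n-\zeta\|_{\mathcal I}\le2\|\xi_n-\zeta\|_{\mathcal I}+o_P(1)$. The limit law of $\xi_n$ has full support, which proves the last claim. ∎

Both lower bounds will follow from the next criterion.

**Proposition 1.** *Let $\nu$ be an odd positive integer. Let $\theta(t)$, $|t|\le2t_0$, be a continuous path of separated parameters in $\Omega$ with the following properties.*

- **(P1)** *$\psi(\theta(t))=\psi(\theta(0))+t^\nu\zeta$ for a fixed $\zeta$.*
- **(P2)** *$\|Z_1(t)-Z_1(0)\|\asymp|t|$, and $\|Z_l(t)-Z_l(0)\|\lesssim|t|$ for all $l$.*
- **(P3)** *Uniformly for $\theta$ in a compact subset of $\Omega$ and $|t|\le t_0$: if $\delta=\|\psi(\theta)-\psi(\theta(t))\|$ is small enough, then for each $l$ there is $|s|\le2t_0$ with $\|Z_l-Z_l(s)\|+|s^\nu-t^\nu|\lesssim\delta$.*

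*Then $\{\theta(t):|t|\le t_0\}$ consists of admissible parameters and has exponent $\nu$.*

*Proof.* Lemma 1(i) and (P3) with $\delta=0$ give identifiability, since $s^\nu=t^\nu$ implies $s=t$. Note also that $\mathcal D(\theta,\theta(0))=\max_l\|Z_l-Z_l(0)\|$ whenever the right side is small. Put $t_n=n^{-1/(2\nu)}$.

(a) By (P1), the Kullback–Leibler divergence between the samples under $\theta(0)$ and $\theta(t_n)$ is
$$\frac{n}{2\sigma^2}\|f_{\theta(t_n)}-f_{\theta(0)}\|_{L^2(\mu)}^2=O(1).$$
By (P2), $\mathcal D(\theta(t_n),\theta(0))\gtrsim t_n$. Le Cam's two-point bound [13] gives (a).

(b) Lemma 2, (P2) and (P3) with $t=0$ give error $O_P(t_n)$. For the converse, Lemma 2 shows that
$$\|\psi(\widehat\theta_n)-\psi(\theta(t_n))\|\le\eta\,t_n^\nu$$
with probability bounded away from zero. For small $\eta$, (P3) then gives $s\ge t_n/2$ with $\|\widehat Z_1-Z_1(s)\|\lesssim\eta t_n$. By (P2), $\|\widehat Z_1-Z_1(0)\|\gtrsim t_n$. ∎

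### B.2 Proof of Theorem 1

Write $\nu=F_{q+1}$ with $(r-3)/2\le q\le r/2$. Then $\nu\ge3$ and $d\ge4(r-q)+4$.

**Lemma 3.** *There are $M,\Delta\in\mathbb R^{d\times d}$ and a polynomial path $e(t)\in\mathbb R^d$, with $e(0)=0$ and $e_1(t)=t$, such that:*

*(i) $M(t):=M+t^\nu\Delta+\operatorname{diag}e(t)$ has rank $r$.*

*(ii) For $(t,e)$ in a bounded set, if $M+t^\nu\Delta+\operatorname{diag}e$ is within $\delta$ of a matrix of rank at most $r$, then $s=e_1$ satisfies $\|e-e(s)\|+|s^\nu-t^\nu|\lesssim\delta$.*

*Proof.* **Step 1: A rectangular matrix.** Name the standard basis of $\mathbb R^{r+2}$ as $g_0,g_1,z_1,\dots,z_q,w_1,\dots,w_{r-q}$. Set $g_i=g_{i\bmod2}$, $z_0=g_0$ and $z_{q+1}=t^\nu g_{q+1}$. For scalars $y_i,a_i$, let $P$ have the rows
$$w_i\ \ (i\le r-q),\qquad z_i-y_i(g_i+w_i)\ \ (i\in[q]),\qquad z_i+z_{i+1}-a_i(g_i+z_{i-1})\ \ (i\in[q]).$$
The first $r$ rows are unitriangular in the coordinates $(w,z)$, so $\operatorname{rank}P\ge r$ always.

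Put $y_0=1$ and $y_{q+1}=t^\nu$. Modulo the first $r$ rows, $z_i\equiv y_ig_i$, and the last $q$ rows become
$$(y_i-a_i)\,g_i+(y_{i+1}-a_iy_{i-1})\,g_{i+1}.$$
Up to sign, these coefficients are $(r+1)$-minors of $P$. They all vanish when $a_i=y_i=t^{F_i}$, and then $P$ has rank $r$. If $P$ is within $O(\delta)$ of rank at most $r$, they are $O(\delta)$. Induction on $i$ with $s=y_1$ then gives
$$a_i,\ y_i=s^{F_i}+O(\delta),\qquad t^\nu=s^\nu+O(\delta).\tag{2}$$

**Step 2: Moving the unknowns to the diagonal.** The $2q$ vectors $-(g_i+w_i)$ and $-(g_i+z_{i-1})$ are independent. Extend them to a basis, express the rows of $P$ in this basis, and list the rows containing unknowns first. The unknowns $(e_1,\dots,e_{2q})=(y_1,\dots,y_q,a_1,\dots,a_q)$ now appear only as additive terms in the first $2q$ diagonal entries.

Build a $d\times d$ matrix as follows.

- The first $2q$ rows and columns of $P$ keep their indices.
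- Each other row of $P$ is copied to two new indices, whose columns are zero.
- Each other column of $P$ is copied to two new indices, whose rows are zero.
- All remaining rows and columns are zero.

This uses $2q+2(r-q)+2(r+2-2q)=4(r-q)+4\le d$ indices. Finally add $e_j$ to the $j$-th diagonal entry for every $j>2q$. The result has the form $M+t^\nu\Delta+\operatorname{diag}e$.

Define $e(t)$ by $a_i=y_i=t^{F_i}$ and $e_j=0$ for $j>2q$. Duplicating rows and columns preserves rank, so (i) holds.

For (ii), any choice of copies exhibits $P$ as a submatrix, so (2) holds. Given $j>2q$, choose the copies to avoid index $j$, and border $P$ with row $j$ and column $j$. The bordered matrix is block triangular with diagonal blocks $P$ and $e_j$. Hence $e_j$ times any $r$-minor of $P$ is $O(\delta)$. Since $\operatorname{rank}P\ge r$ always, the largest $r$-minor is bounded below on bounded sets. Thus $e_j=O(\delta)$. ∎

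**The family.** Choose distinct small $\lambda_1,\dots,\lambda_L>0$ and linearly independent positive vectors $v_1^0,\dots,v_L^0$. Put $D_l(t)=I-\lambda_l\operatorname{diag}e(t)$ and $c_l=0$, and define
$$Z_l(t)=\lambda_lC_VM(t)D_l(t)^{-1},\qquad\operatorname{diag}u_l(t)=\lambda_l^{-1}D_l(t),\qquad v_l(t)=D_l(t)v_l^0 .$$
Multiplying out gives
$$Q_l(t)=\lambda_l^{-1}C_Q-C_Q\operatorname{diag}e(t)+C_VM(t),$$
$$V_l(t)=C_V\big(I+\lambda_lM+\lambda_lt^\nu\Delta\big)\operatorname{diag}(v_l^0).$$
The differences $Q_l-Q_i=(\lambda_l^{-1}-\lambda_i^{-1})C_Q$ do not depend on $t$, so (P1) holds.

The matrices $\operatorname{sym}(Q_lC_K)$ are distinct because $\operatorname{sym}(C_QC_K)\ne0$. For small $\lambda_l$ and $t$, the vectors $V_l\mathbf 1$ are close to the independent vectors $C_Vv_l^0$, and $C_Q+Z_l$ and $C_V+Z_l$ are invertible. Thus the path is separated and lies in $\Omega$.

Since $\nu\ge3$,
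$$Z_l(t)-Z_l(0)=\lambda_l(C_V+Z_l(0))\operatorname{diag}e(t)+O(t^2),$$
which gives (P2).

For (P3), fix $l$ and define $e$ by $v_l=Dv_l^0$, where $D=I-\lambda_l\operatorname{diag}e$. Both $D$ and $D^{-1}$ are bounded on compact subsets of $\Omega$. The relation $V_l=V_l(t)+O(\delta)$ rearranges to
$$Z_lD=\lambda_lC_V\big(M+t^\nu\Delta+\operatorname{diag}e\big)+O(\delta).$$
The left side has rank at most $r$. Lemma 3(ii) gives $e=e(s)+O(\delta)$ and $s^\nu=t^\nu+O(\delta)$. For small $\delta$ we get $|s|\le2t_0$ and $Z_l=Z_l(s)+O(\delta)$. Proposition 1 completes the proof. ∎

### B.3 Proof of Theorem 2

Put $R=K+N$ and $\nu=K^N$. Expert $l$ *owns* the $r$ indices $h\in[N]$ with $h\equiv l\pmod L$. All congruences of indices below are modulo $L$.

**Step 1: Linear measurements.** Choose mutually orthonormal vectors in $\mathbb R^d$ that span
$$\mathcal E=\operatorname{span}\{o,\ p_h,q_h:h\in[N]\},\qquad\mathcal F=\operatorname{span}\{g_0,\dots,g_K,\ \omega_1,\dots,\omega_{N-1}\}.$$
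Thus $\dim\mathcal F=R$. Let $\mathcal E\otimes\mathcal F$ be the span of the matrices $w\kappa^\top$ with $w\in\mathcal E$ and $\kappa\in\mathcal F$. Write $\Gamma[w,\kappa]=w^\top\Gamma\kappa$. Let $\Pi$ be the linear map on $\mathcal E\otimes\mathcal F$ with these coordinates:

1. $\Gamma[p_h,g_0]$ and $\Gamma[p_h,g_1]$, for $h\in[N]$;
2. $\Gamma[p_h,g_{i+1}]-\Gamma[q_h,g_i]$, for $h\in[N]$ and $1\le i<K$;
3. $\Gamma[q_h,g_K]+\Gamma[q_{h+1},g_0]+\sum_{h'\not\equiv h,h+1}\Gamma[p_{h'},\omega_h]$, for $h<N$;
4. $\Gamma[q_N,g_K]$.

No entry of $\Gamma$ occurs in two coordinates. So $\ker\Pi$ has a basis made of $R$ matrices $o\kappa^\top$ and at most $2NR$ further matrices, each with at most two nonzero entries.

Keep the basis elements of rank one. For each element $w\kappa^\top+w'\kappa'^\top$ of rank two, take a new unit vector $\chi$ orthogonal to all earlier vectors. Replace the element by the three matrices
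$$(w+\chi)\kappa^\top,\qquad(w'+\chi)\kappa'^\top,\qquad\chi(\kappa+\kappa')^\top .$$
A combination of these three is annihilated by $\chi^\top$ exactly when it is a multiple of the replaced element.

We obtain at most $7NR$ rank-one *auxiliary terms*, using at most $2N+1+R+2NR\le d$ dimensions. Their span $\mathcal T$ satisfies $\mathcal T\cap(\mathcal E\otimes\mathcal F)=\ker\Pi$. Both $\mathcal T$ and $\mathcal E\otimes\mathcal F$ lie in $\mathcal F^\perp\otimes\mathcal F$, which contains no nonzero skew-symmetric matrix. Hence $\Pi$ extends to a linear map on $\mathbb R^{d\times d}$ that vanishes on $\mathcal T$ and on skew-symmetric matrices.

**Step 2: The pre-trained matrices.** Let $\kappa_j^\top$ denote row $j$ of $C_K$. Reserve disjoint blocks $I_1,\dots,I_N\subset[d]$, each of size $R$.

- For $j\in I_h$, put $(C_Q)_j=o$ and $(C_V)_j=q_h-p_h$. Let $\{\kappa_j:j\in I_h\}$ be a basis of $\mathcal F$ with sum $g_0+g_1$.
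- Give each auxiliary term its own further index $j$, and write that term as $(C_Q)_j\kappa_j^\top$. This is possible because $d\ge8NR$.
- At unused indices, put $(C_Q)_j=o$ and $\kappa_j=0$.
- Outside the blocks, take the columns of $C_V$ orthonormal and orthogonal to all $p_h,q_h$.

Then $C_V$ has corank $N(R-1)$, as required.

For $a\in\mathbb R^N$, let $Z_l[a]$ have column $p_h+a_hq_h$ at each $j\in I_h$ with $h\equiv l$, and zero columns elsewhere. It has rank $r$. With these adapters, $Q_lC_K$ equals, modulo $\mathcal T$,
$$\Gamma_l=\sum_{h\equiv l}(p_h+a_hq_h)U_h^\top,\qquad U_h=\sum_{j\in I_h}u_{lj}\kappa_j .$$

Let $\theta(0)$ have $c_l=0$, $Z_l=Z_l[0]$ and $u_l=v_l=\mathbf 1$. Write $\Gamma_l^0$ for its matrices $\Gamma_l$. This parameter lies in $\Omega$.

It is also separated. The coordinates of type 1 distinguish the matrices $\operatorname{sym}(Q_lC_K)$. If $x$ is the indicator of one index from each block, then
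$$V_lx=\sum_h(q_h-p_h)+\sum_{h\equiv l}p_h,$$
and these $L$ vectors are independent.

**Step 3: The gate equations.** Consider the condition
$$\Pi(\Gamma_l-\Gamma_L)=\Pi\big(\Gamma_l^0-\Gamma_L^0-t^\nu q_Ng_K^\top\big)\qquad(l<L).\tag{3}$$
It says that $\Pi(\Gamma_l-\Gamma_l^0-\mathbf 1_{\{l=L\}}t^\nu q_Ng_K^\top)$ does not depend on $l$.

A coordinate of type 1, 2 or 4 involves only one expert. Since $L\ge2$, its common value must be zero. A coordinate of type 3 takes one value for the owner of $h$, one for the owner of $h+1$, and one for each other expert. With $U_{h,i}=g_i^\top U_h$, condition (3) is therefore equivalent to
$$U_{h,0}=U_{h,1}=1,\quad U_{h,i+1}=a_hU_{h,i}\ \ (1\le i<K),\quad a_hU_{h,K}=a_{h+1}U_{h+1,0}\ \ (h<N),\quad a_NU_{N,K}=t^\nu,\tag{4}$$
together with
$$\sum_{h'\equiv l}\omega_h^\top U_{h'}=a_{h+1}U_{h+1,0}\qquad(h<N,\ l\not\equiv h,h+1).\tag{5}$$

**Step 4: The family.** Equations (4) and (5) are solved by
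$$a_h=t^{K^{h-1}},\qquad U_h=g_0+\sum_{i=1}^Ka_h^{i-1}g_i+\frac1r\sum_{h'<N}a_{h'+1}\omega_{h'} .$$
These values determine $Z_l(t)=Z_l[a]$ and the entries of $u_l(t)$ on owned blocks. Keep the other entries of $u_l(t)$ equal to $1$ for the moment.

For $l<L$, compare $(Q_l-Q_L)C_K$ with its value at $t=0$ minus $t^\nu q_Ng_K^\top$. By (3), the difference lies in $\mathcal T$. It is polynomial in $t$ and vanishes at $t=0$. Cancel it by a polynomial adjustment of the auxiliary entries of $u_l(t)$ that also vanishes at $t=0$.

An owned column of $C_V+Z_l(t)$ equals $(1+a_h)q_h$. Put $v_{lj}(t)=1/(1+a_h)$ there, and $v_{lj}(t)=1$ elsewhere. Then $V_l(t)=V_l(0)$.

For small $t$ this path lies in $\Omega$ and is separated. It satisfies (P1) by construction. It satisfies (P2) because $a_1=t$ and expert 1 owns index 1.

**Step 5: Property (P3).** Let $\delta=\|\psi(\theta)-\psi(\theta(t))\|$. Fix $l$ and put $b_j=1/v_{lj}-1$. From $V_l=V_l(0)+O(\delta)$ we get
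$$Z_l=\widetilde Z+O(\delta),\qquad\widetilde Z=Z_l[0]+(C_V+Z_l[0])\operatorname{diag}b .$$
The owned columns of $\widetilde Z$ are $p_h+b_jq_h$. Its other columns are $b_j(C_V)_j$, and these are orthogonal to the owned $p_h,q_h$.

Pick $j_h\in I_h$ for each owned $h$, and put $a_h=b_{j_h}$. The rows $p_h^\top\widetilde Z$ and the columns $j_h$ form an $r\times r$ identity matrix. We border it in two ways.

- With a column $j$ in an owned block $I_h$ and the row $q_h^\top\widetilde Z$, the determinant is $b_j-a_h$.
- With any other column $j$ and the row $(C_V)_j^\top\widetilde Z$, the determinant is $b_j\|(C_V)_j\|^2$.

Both determinants are $O(\delta)$ because $\operatorname{rank}Z_l\le r$. Hence $Z_l=Z_l[a]+O(\delta)$.

Applying $\Pi$ to the matrices $S_l$ now shows that (3), and therefore (4), hold up to $O(\delta)$. All variables are bounded, so
$$a_{h+1}=a_h^K+O(\delta),\qquad a_N^K=t^\nu+O(\delta).$$
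With $s=a_1$, this gives $a_h=s^{K^{h-1}}+O(\delta)$ and $s^\nu=t^\nu+O(\delta)$. Thus (P3) holds, and Proposition 1 completes the proof. ∎

### B.4 Proof of Theorem 3

We use Kollár's inequality [7, Theorem 4]. Let $\Phi$ be the maximum of finitely many real polynomials of degree at most $D$ in $N$ variables. If $\Phi(a)>0$ for all small $a\ne0$, then near $0$,
$$\Phi(a)\gtrsim\|a\|^{B(N-1)D^N},\qquad\text{where }B(i)=\binom{i}{\lfloor i/2\rfloor}\le2^i .$$
The next lemma eliminates linear unknowns. Its exponent does not depend on their total number.

**Lemma 4.** *Let $\mathcal A(a)$ be a matrix that is affine in $a\in\mathbb R^N$ and has at most $p$ nonconstant columns. Let $\mathcal A(0)y^0=z$ and $\eta>0$. Suppose that for all small $a\ne0$, the system $\mathcal A(a)y=z$ has no solution with $\|y-y^0\|\le\eta$. Then, for small $a$ and $\|y-y^0\|\le\eta$,*
$$\|a\|^{(4p+4)^N}\lesssim\|\mathcal A(a)y-z\| .$$

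*Proof.* Put $H(a,w)=\eta^2\mathcal A(a)\mathcal A(a)^\top-ww^\top$. This matrix is positive semidefinite exactly when $|x^\top w|\le\eta\|\mathcal A(a)^\top x\|$ for all $x$. By convex separation, that holds exactly when $w$ lies in the image under $\mathcal A(a)$ of the closed ball of radius $\eta$.

Let $w(a)=z-\mathcal A(a)y^0$. Let $\Phi(a)$ be the maximum of the negated principal minors of $H(a,w(a))$. By hypothesis, $\Phi(a)>0$ for small $a\neq0$.

By the Cauchy–Binet formula, each principal minor is a signed sum of squared minors of $[\eta\mathcal A(a),\,w(a)]$. That matrix is affine in $a$ with at most $p+1$ nonconstant columns. So the degrees are at most $2p+2$, and Kollár's inequality gives $\Phi(a)\gtrsim\|a\|^{(4p+4)^N}$.

On the other hand, $H(a,w')$ is positive semidefinite for $w'=\mathcal A(a)(y-y^0)$. Minors are Lipschitz on bounded sets, so
$$\Phi(a)\lesssim\|w(a)-w'\|=\|\mathcal A(a)y-z\|.\qquad∎$$

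By Lemma 2, it suffices to prove that on $\Theta$,
$$\mathcal D(\theta,\theta_*)^\Lambda\lesssim\delta,\qquad\delta:=\|\psi(\theta)-\psi_*\|.\tag{6}$$
Suppose not. Take a sequence of parameters $\theta$ with $\delta/\mathcal D(\theta,\theta_*)^\Lambda\to0$. We suppress its index and pass to subsequences freely.

The sequence converges to a parameter with $\psi=\psi_*$. By identifiability, this limit has the true adapters up to relabeling, and it is again identifiable. Replacing $\theta_*$ by it changes neither side of (6). We may therefore assume $\theta\to\theta_*$.

**Step 1: Few columns move.** Put $W_l=C_V+Z_l^*$ and $b_{lj}=v_{lj}^*/v_{lj}-1$. From $V_l=V_l^*+O(\delta)$,
$$Z_l=Z_l^*+W_l\operatorname{diag}b_l+O(\delta).\tag{7}$$
Hence $C_V\operatorname{diag}b_l$ is within $O(\delta)$ of $Z_l-Z_l^*(I+\operatorname{diag}b_l)$, a matrix of rank at most $2r$.

Any $k+2r+1$ columns of $C_V$ include $2r+1$ independent ones. Among these, the smallest $|b_{lj}|$ must be $O(\delta)$. So there is a fixed set $T_l$ with $|T_l|\le k+2r$ such that $b_{lj}=O(\delta)$ for $j\notin T_l$.

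Form $T_l^+$ by adding to $T_l$ at most $r$ indices from its complement, chosen so that their columns of $Z_l^*$ span all columns of $Z_l^*$ outside $T_l$.

**Step 2: A linear system.** Among the columns of $Z_l$ indexed by $T_l^+$, choose a basis of maximal volume. We may assume that its index set $J_l$ is fixed. Then $|J_l|\le r$, and Cramer's rule gives
$$Z_{l,j}=\sum_{i\in J_l}A_{lji}Z_{l,i},\qquad|A_{lji}|\le1\qquad(j\in T_l^+).$$
We may assume that the $A_{lji}$ converge. Define
$$a_{li}=b_{li}\ \ (i\in J_l),\qquad\beta_{lj}=u_{lj}b_{lj},\qquad\alpha_{lji}=u_{lj}A_{lji},\qquad y=(u,\beta,\alpha).$$

By (7), the pair $(a,y)$ satisfies the following system up to $O(\delta)$:
$$\beta_{lj}=0\ \ (j\notin T_l),\qquad\alpha_{lji}=u_{lj}\mathbf 1_{\{i=j\}}\ \ (i,j\in J_l),\tag{8}$$
$$u_{lj}Z_{l,j}^*+\beta_{lj}W_{l,j}=\sum_{i\in J_l}\alpha_{lji}\big(Z_{l,i}^*+a_{li}W_{l,i}\big)\qquad(j\in T_l^+),\tag{9}$$
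$$\operatorname{sym}\big((\widetilde Q_l-\widetilde Q_L)C_K\big)=S_l^*,\qquad\widetilde Q_l:=(C_Q+Z_l^*)\operatorname{diag}u_l+W_l\operatorname{diag}\beta_l .\tag{10}$$

This system has the form $\mathcal A(a)y=z$, with $\mathcal A$ affine in at most $N$ variables. Only the columns multiplying $\alpha$ depend on $a$, and there are at most $p=N(k+3r)$ of them. Along the sequence, $a\to0$ and $y\to y^0=(u^*,0,\alpha^0)$. Hence $\mathcal A(0)y^0=z$.

**Step 3: Exact solutions near $(0,y^0)$ have $\beta=0$ and $a=0$.** Given such a solution, put $b'_{lj}=\beta_{lj}/u_{lj}$. Define $\theta'$ by
$$Z_l'=Z_l^*+W_l\operatorname{diag}b_l',\qquad u_l'=u_l,\qquad v_{lj}'=v_{lj}^*/(1+b_{lj}'),\qquad c_l'=c_l^* .$$
By (9), the columns of $Z_l'$ in $T_l^+$ lie in the span of at most $r$ vectors. By (8), the columns outside $T_l$ are unchanged, so they are spanned by those in $T_l^+\setminus T_l$. Thus $\operatorname{rank}Z_l'\le r$. Since $\theta'$ is close to $\theta_*$, it lies in $\Omega$.

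Its value matrices equal $V_l^*$, and its query matrices equal $\widetilde Q_l$. By (10), $\psi(\theta')=\psi_*$. Identifiability makes each $Z_l'$ equal to one of the true adapters, and closeness forces $Z_l'=Z_l^*$. As $W_l$ has no zero column, $\beta=0$. For $j\in J_l$, equations (8) and (9) now read $u_{lj}a_{lj}W_{l,j}=0$, so $a=0$.

**Step 4: Conclusion.** By Step 3, Lemma 4 applies and gives $\|a\|^\Lambda\lesssim\delta$ along the sequence. (This is trivial if every $J_l$ is empty.)

Step 3 at $a=0$ also shows that every vector in $\ker\mathcal A(0)$ has zero $\beta$-component. Therefore
$$\|\beta\|\lesssim\|\mathcal A(0)(y-y^0)\|\lesssim\delta+\|a\|\lesssim\delta^{1/\Lambda}.$$
The $u_{lj}$ are bounded away from zero, so (7) gives $\mathcal D(\theta,\theta_*)\lesssim\delta^{1/\Lambda}$. This contradicts the choice of the sequence and proves (6). ∎

### B.5 Proof of Theorem 4

Write $V_\tau(Z)=\mathcal N(C_V+Z;m,\tau)$. Consider two nonzero columns with lengths $\ell,\ell'$ and unit directions $w,w'$. Put $g=\ell/(\ell+\tau)$ and $g'=\ell'/(\ell'+\tau)$. Then
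$$\|gw-g'w'\|^2=(g-g')^2+gg'\|w-w'\|^2,\qquad g-g'=\frac{\tau(\ell-\ell')}{(\ell+\tau)(\ell'+\tau)} .$$
On our compact set, column lengths are bounded above and away from zero. So, uniformly in $\tau\in[0,1]$,
$$\|V_\tau(Z)-V_\tau(Z(0))\|\asymp\|V_0(Z)-V_0(Z(0))\|+\tau\|Z-Z(0)\|.\tag{11}$$

Let $V(t)$ be the value matrix from Appendix B.2, where now $L=1$.

**Lower bound.** The matrices $V(t)=V(0)+O(|t|^\nu)$ and $C_V+Z(t)$ have the same column directions. At $Z=Z(t)$, the quantity (11) is therefore $O(|t|^\nu+\tau|t|)$. For $t=\rho_n$ and $\tau=\tau_n$, this is $O(n^{-1/2})$. By (P2), $\|Z(\rho_n)-Z(0)\|\gtrsim\rho_n$. Le Cam's bound gives the claim.

**Upper bound.** Choose $v$ so that $(C_V+Z)\operatorname{diag}v$ has the same column lengths as $V(0)$. Its distance from $V(0)$ is comparable to $\|V_0(Z)-V_0(Z(0))\|$. The verification of (P3) in Appendix B.2 used only the value matrix. Applied with $t=0$ and combined with (P2), it gives
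$$\|V_0(Z)-V_0(Z(0))\|\gtrsim\|Z-Z(0)\|^\nu .\tag{12}$$
When the left side is not small, (12) holds by boundedness.

Let $E=V_{\tau_n}(\widehat Z_n)-V_{\tau_n}(Z(0))$. Optimality of least squares gives
$$\sum_i\|EX_i\|^2\le2\Big\langle E,\sum_i\varepsilon_iX_i^\top\Big\rangle .$$
Since $\mathbb E[XX^\top]$ is positive definite, $\|E\|=O_P(n^{-1/2})$. By (11) and (12),
$$\|\widehat Z_n-Z(0)\|^\nu+\tau_n\|\widehat Z_n-Z(0)\|=O_P(n^{-1/2}).$$
Hence $\|\widehat Z_n-Z(0)\|=O_P(\rho_n)$. ∎

## References

[1] Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680, 2026.

[2] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034, 2022.

[3] R. Chen, D. Sun, and L. Zhang. On error bounds for rank-constrained affine matrix sets. arXiv:2510.01709, 2025.

[4] N. T. Diep, H. Dang, T. Truong, T. Dinh, H. Nguyen, and N. Ho. DoRAN: Stabilizing weight-decomposed low-rank adaptation via noise injection and auxiliary networks. arXiv:2510.04331, 2025.

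[5] K. Ferry, A. Monod, and K. Yano. Singular geometry of low-rank adaptation. arXiv:2610.32854, 2026.

[6] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

[7] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica* 38, 1999. arXiv:math/9904161; our numbering follows this version.

[8] X. Li, Z. Sha, C. Yang, and D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.

[9] S.-Y. Liu et al. DoRA: Weight-decomposed low-rank adaptation. *ICML*, 2024.

[10] H. Nguyen, P. Akbarian, T. Pham, T. Nguyen, S. Zhang, and N. Ho. Statistical advantages of perturbing cosine router in mixture of experts. *ICLR*, 2025.

[11] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

[12] L. Tunçel, S. A. Vavasis, and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678, 2022.

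[13] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.
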